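# Elbows in the Spectrum of Separable Sample Covariance Matrices: An Eight-Ninths Law for Unit Root Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a strongly persistent panel whose cross-sectional covariance has diverging effective rank, any fixed number of leading sample eigenvalues reflects only the temporal dependence. This paper asks when the cross-section can produce an elbow further down the scree plot. We consider Gaussian separable data of length $T$ whose temporal eigenvalues decay like $j^{-\alpha}$, $\alpha>1$. The cross-sectional covariance and its dimension are arbitrary. We determine the ratio of the $k$-th to the $(k+1)$-th sample eigenvalue to first order, uniformly over diverging $k=o(T)$ below the cross-sectional rank. This ratio can stay away from one only if the $k$ largest cross-sectional eigenvalues asymptotically carry at least the fraction $1-(2\alpha-1)^{-2}$ of the trace, and the constant is sharp. For unit root panels the fraction is $8/9$, and we find the largest ratio possible at each share. Consider such a panel with a diverging number of equally strong factors, small relative to both dimensions. The eigenvalue ratio estimator returns one if the factors carry less than about $98.3\%$ of the innovation variance, and it is consistent above that level. A simple adjustment lowers this threshold to $8/9$.

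*Keywords:* Eigenvalue ratio; exact separation; factor model; spurious factor; unit root.

*JEL Classification:* C32, C38, C55.

## 1 Introduction

Large panels in economics and demography are usually dependent both across units and over time. Their dimension is often reduced by principal component analysis, and the number of components is read from an elbow in the scree plot. The estimator of Ahn and Horenstein [1] formalizes this practice by maximizing the ratio of neighboring eigenvalues.

Persistence interferes with this reading. Zhang, Pan and Gao [17] and Onatski and Wang [11] show that integrated panels have dominant eigenvalues even when there are no factors. Zhang, Gao, Pan and Yang [15] study the separable model with temporal covariance $\Sigma$ and cross-sectional covariance $\Omega$. They require of $\Omega$ only that its effective rank $r^*(\Omega)=\operatorname{tr}\Omega/\|\Omega\|$ diverge, and they find that the leading eigenvalue ratios are those of $\Sigma$. In particular, under a unit root the eigenvalue ratio estimator tends to one for every fixed upper bound on the number of factors. Later work uses the leading eigenvalues to classify panels [16] and to recognize spurious factors through Hill plots [8].

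A diverging effective rank does not exclude factors. It allows a growing number of them, which may together carry almost all the variance. Their elbow would lie at a diverging index, beyond the reach of fixed-index limit theorems. This leads to our question: *how much of the variance must the cross-sectional structure carry before it breaks the scree plot of a persistent panel?*

For independent observations, gaps between groups of eigenvalues are described by Silverstein and Choi [13] and Bai and Silverstein [2]. Cai, Han and Pan [4] allow a diverging number of spikes. For separable matrices, Paul and Silverstein [12] exclude eigenvalues outside the limiting support, Couillet and Hachem [5] characterize that support, and Ding and Yang [6] treat spikes. These separable results work on the scale of the bulk, with comparable dimensions. Here the relevant eigenvalues are far above the bulk and far below the largest one, and $\Omega$ need not have a limiting spectrum.

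We give a formula for all ratios with diverging index $k=o(T)$, for Gaussian data with power-law temporal eigenvalues and any $\Omega$. The formula yields a threshold that depends only on the decay exponent. For a unit root, no such elbow appears until the corresponding cross-sectional eigenvalues carry eight ninths of the trace. To our knowledge, both the uniform formula and the threshold are new. The main external tool is an inequality of Bandeira, Boedihardjo and van Handel [3].

Section 2 gives a motivating example and Section 3 sets out the model. Section 4 contains the general results, which Section 5 applies to unit root panels. Section 6 concludes. Proofs are in the Appendix.

## 2 Motivation

Let the $n$-dimensional innovations be $\Lambda f_t+e_t$. Here $f_t$ consists of $r$ standard normal factors, $\Lambda^*\Lambda=\theta I_r$, and $e_t$ is independent standard normal noise. Suppose that $r\to\infty$, that $r=o(\min\{n,T\})$, and that the factors carry a fixed share $\rho$ of the variance.

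**Scenario 1: The innovations are observed.** The $r$-th sample eigenvalue is at least of order $\theta T\asymp nT/r$, and the next is $O_P(n+T)$. Their ratio diverges for every $\rho>0$.

**Scenario 2: Their partial sums are observed.** The first ratio tends to $4$, whatever $\rho$ is. The $r$-th ratio has the finite limit in Table 1, which is computed from Theorem 3 below.

Table 1: The limit of $\lambda_r/\lambda_{r+1}$ in Scenario 2

| share $\rho$ | $\le 8/9$ | $0.90$ | $0.95$ | $0.9833$ | $0.99$ |
|---|---|---|---|---|---|
| limit | $1$ | $1.024$ | $1.55$ | $4.0$ | $6.51$ |

Thus factors that explain $88\%$ of the innovation variance leave no elbow in the levels. We shall see that no other $\Omega$ does better with the same share.

## 3 High-Dimensional Separable Covariance Model

As in [15], the data matrix is
$$Y=\Gamma X\Omega^{1/2},\tag{3.1}$$
with $T$ rows and $n$ columns. The eigenvalues of $\Sigma=\Gamma\Gamma^*$, $\Omega$ and $YY^*$ are $\mu_j$, $\omega_l$ and $\lambda_j$, each in decreasing order. We assume $\omega_n>0$; a singular $\Omega$ is covered by taking $n$ to be its rank. Limits are taken as $T\to\infty$, and $n$ and $\Omega$ may depend on $T$ in any way. The share of the first $k$ cross-sectional eigenvalues is
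$$\rho_k=(\omega_1+\dots+\omega_k)/\operatorname{tr}\Omega .$$

For $\alpha>1$, define
$$m(x)=\sum_{l=1}^n\frac{\omega_l}{\omega_l-x},\qquad h(x)=m(x)-(\alpha-1)xm'(x)=\sum_{l=1}^n\frac{\omega_l(\omega_l-\alpha x)}{(\omega_l-x)^2}.$$
For $k<n$, put
$$I_k=\{x\in(\omega_{k+1},\omega_k):h(x)>0\},\qquad G_k=\exp\int_{I_k}\frac{h(x)}{m(x)}\,\frac{dx}{x}.\tag{3.2}$$
By Lemma 1 in the Appendix, $I_k$ is either empty, in which case $G_k=1$, or an interval $(x_k^-,x_k^+)$.

## 4 Asymptotic Properties for Eigenvalue Ratios

**Assumption 1 (Distribution).** The entries of $X$ are independent $N(0,1)$ variables.

**Assumption 2 (Dependent Sample Structure).** There are constants $\alpha>1$ and $C_0$, and a scale $\zeta_T>0$, such that $\mu_j\le C_0\zeta_Tj^{-\alpha}$ for all $j$. Moreover, $j^\alpha\mu_j/\zeta_T\to1$ whenever $j\to\infty$ and $j/T\to0$.

Write
$$c_\alpha=\int_0^\infty\frac{du}{1+u^\alpha},\qquad L(x)=\zeta_T\,c_\alpha^\alpha\,x\,m(x)^{1-\alpha}.$$
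Since $d\log L/d\log x=h/m$, we have $G_k=L(x_k^+)/L(x_k^-)$ whenever $I_k$ is nonempty.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $k_T\to\infty$ and $K_T=o(T)$. For any sequence of matrices $\Omega$,*
$$\max_{k_T\le k\le K_T,\ k<n}\Big|\log\frac{\lambda_k}{\lambda_{k+1}}-\log G_k\Big|\to0\quad\text{in probability}.\tag{4.1}$$
*Moreover, fix $\varepsilon>0$. Uniformly over those $k$ in this range with $G_k\ge1+\varepsilon$, both $\lambda_k/L(x_k^+)$ and $\lambda_{k+1}/L(x_k^-)$ tend to one in probability.*

**Remark 1.** Describing gaps by the increasing branches of a real function is the idea of [13], extended to separable matrices in [5]. Theorem 1 shows that such a description holds with relative accuracy at every scale between $1$ and $T$, and that it identifies the exact index of each gap. No condition is placed on the effective rank, the condition number or the dimension of $\Omega$.

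The next result is deterministic. Define $g(\rho)=1$ for $\rho\le8/9$, and
$$g(\rho)=\frac{1+u}{1-u}\Big(\frac{3-u}{3+u}\Big)^3,\qquad u=\sqrt{9-8/\rho},\qquad \tfrac89<\rho<1.\tag{4.2}$$
This function is continuous and increases strictly from $1$ to $\infty$ on $[8/9,1)$. The bounds below are attained in the following model.

**Assumption 3 (Many Factors).** $\Omega=\Lambda\Lambda^*+\Omega_e$, where $\Lambda^*\Lambda=\theta I_r$ and the eigenvalues of $\Omega_e$ lie in a fixed compact subset of $(0,\infty)$. Moreover, $r\to\infty$, $r=o(\min\{n,T\})$ and $r\theta/\operatorname{tr}\Omega\to\rho\in(0,1)$.

**Theorem 2.** *Let $\alpha>1$ and $k<n$.*

*(a) For every $\Omega$, $G_k\le\omega_k/\omega_{k+1}$, and $G_k=1$ whenever $\rho_k\le1-(2\alpha-1)^{-2}$.*

*(b) If $\alpha=2$, then $G_k\le g(\rho_k)$ for every $\Omega$.*

*(c) Under Assumption 3, $\liminf G_r>1$ if $\rho>1-(2\alpha-1)^{-2}$. If $\alpha=2$, then $G_r\to g(\rho)$ for every $\rho\in(0,1)$.*

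Under the effective rank condition of [15], the first few ratios can be included as well.

**Proposition 1.** *Let Assumptions 1 and 2 hold, let $r^*(\Omega)\to\infty$, and let $K_T=o(T)$. Uniformly in $1\le k\le K_T$ with $k<n$,*
$$\frac{\lambda_k}{\lambda_{k+1}}=\max\Big\{\frac{\mu_k}{\mu_{k+1}},\,G_k\Big\}(1+o_P(1)).\tag{4.3}$$

**Remark 2.** Each ratio is therefore the larger of a temporal term and a cross-sectional term. For fixed $k$ the second term is eventually one, and (4.3) reduces to the conclusion of Proposition 1 in [15].

## 5 Inference on High-Dimensional Time Series

### 5.1 The Eight-Ninths Law for Unit Root Models

Consider the unit root model of [15] with Gaussian innovations:
$$y_t=y_{t-1}+\sum_{i\ge0}\psi_iz_{t-i},\qquad \sum_i i|\psi_i|<\infty,\qquad \psi=\sum_i\psi_i\ne0.\tag{5.1}$$
Here the $z_t$ are independent $N(0,\Omega)$ vectors. Let $Y$ have rows $(y_t-\bar y)^*$, $1\le t\le T$.

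**Theorem 3.** *Model (5.1) satisfies Assumptions 1 and 2 with $\alpha=2$ and $\zeta_T=\psi^2T^2/\pi^2$. Let $k_T\to\infty$ and $K_T=o(T)$. For any $\Omega$, uniformly in $k_T\le k\le K_T$ with $k<n$,*
$$1\le\lambda_k/\lambda_{k+1}\le g(\rho_k)(1+o_P(1)).$$
*In particular, all these ratios with $\rho_k\le8/9$ tend to one. Under Assumption 3, $\lambda_r/\lambda_{r+1}\to g(\rho)$ in probability.*

The constant $8/9$ does not depend on the short-run coefficients $\psi_i$ or on the relative size of $n$ and $T$.

### 5.2 Ratio Estimators with a Growing Upper Bound

Let $\lambda_0=\sum_j\lambda_j/\log\min\{n,T\}$. For an upper bound $K=K_T$, define
$$\tilde k_{ER}=\arg\max_{0\le k\le K}\frac{\lambda_k}{\lambda_{k+1}},\qquad \hat k=\arg\max_{1\le k\le K}\frac{k^2\lambda_k}{(k+1)^2\lambda_{k+1}}.$$
The first is the estimator of [1]. The second removes the temporal term of (4.3). Let $\rho^*\approx0.9833$ be the solution of $g(\rho^*)=4$.

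**Proposition 2.** *Consider model (5.1).*

*(a) Suppose $r^*(\Omega)\to\infty$, $1\le K<n$, $K=o(T)$ and $\limsup\rho_K<\rho^*$. Then $P(\tilde k_{ER}=1)\to1$.*

*(b) Suppose Assumption 3 holds and $r\le K=o(\min\{n,T\})$. Then $P(\tilde k_{ER}=1)\to1$ if $\rho<\rho^*$, and $P(\tilde k_{ER}=r)\to1$ if $\rho>\rho^*$.*

*(c) Under the conditions of (b), $P(\hat k=r)\to1$ if $\rho>8/9$. If $\rho\le8/9$, all the adjusted ratios tend to one uniformly in probability.*

**Remark 3.** Part (a) extends the fixed upper bound in Proposition 3 of [15] to a growing one. Part (b) shows that its restriction on the share cannot be relaxed.

## 6 Conclusions and Discussion

A diverging effective rank hides the cross-section from the first few eigenvalue ratios of a persistent panel. In the Gaussian power-law model, the cross-section reappears in later ratios precisely as described by (3.2). Under a unit root, this requires a share of at least $8/9$. The absence of a later elbow in the levels is therefore weak evidence against a large factor structure.

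These thresholds concern gaps in the spectrum of the levels. They are not lower bounds for all methods, as Scenario 1 shows. We have not treated non-Gaussian innovations, indices proportional to $T$, or the fluctuations of the ratios.

## Appendix: Proofs of Theoretical Results

### Proof of Theorem 1

We first record the deterministic properties of $I_k$.

**Lemma 1.** *Suppose $I_k\neq\emptyset$, and put $\alpha'=\alpha/(\alpha-1)$.*

*(a) $I_k$ is an interval $(x^-,x^+)$ with $\omega_{k+1}<x^-<x^+<\omega_k$. On it, $0<h/m<1$.*

*(b) On $[x^-,x^+]$, we have $k/\alpha'\le m\le\alpha'k$ and $\sum_l\omega_l/|\omega_l-x|\le2\alpha'k$.*

*(c) There is $M=M(\alpha)>1$ such that $h/m\ge1/2$ on $[Mx^-,x^+/M]$.*

*Proof.* Put $\xi_l=\omega_l/(\omega_l-x)$ and $p_i=\sum_l\xi_l^i$. Then $m=p_1$ and $h=\alpha p_1-(\alpha-1)p_2$. Let a dot denote $x\,d/dx$, so that $\dot p_i=i(p_{i+1}-p_i)$.

(a) Since $p_2-p_1=xm'>0$, the set where $p_1>0$ is a subinterval of $(\omega_{k+1},\omega_k)$. On it, $\chi=p_2/p_1>1$. At a critical point of $\chi$ we have $p_3=(\chi+1)p_2/2$. Using $p_4\ge p_3^2/p_2$, we obtain at such a point
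$$p_1\ddot\chi=6p_4-(10+2\chi)p_3+3(1+\chi)p_2\ge\tfrac12(\chi^2-1)p_2>0 .$$
Every critical point is thus a strict local minimum. Hence $I_k=\{p_1>0,\ \chi<\alpha'\}$ is an interval. Finally, $h<m$, and $h\to-\infty$ at $\omega_{k+1}$ and at $\omega_k$.

(b) We have $\xi_l>1$ for $l\le k$ and $\xi_l<0$ for $l>k$. With $U=\sum_{l\le k}\xi_l$, it follows that $k\le p_2\le\alpha'p_1\le\alpha'U$ and $U^2\le kp_2\le\alpha'kU$. Thus $U\le\alpha'k$, and $\sum_l|\xi_l|=2U-p_1\le2\alpha'k$.

(c) The function $(\xi_l-1)/x$ increases for $l\le k$, and $x|\xi_l|$ decreases for $l>k$. On the stated interval, therefore,
$$\xi_l(x)-1\le(\xi_l(x^+)-1)/M\quad(l\le k),\qquad |\xi_l(x)|\le|\xi_l(x^-)|/M\quad(l>k).$$
By (b) and $p_2\le\alpha'p_1$ at the endpoints, $p_1$ and $p_2$ both equal $k(1+O(1/M))$. Hence $h/m=1+O(1/M)$. ∎

**Linearization.** Fix any sequence of models and indices with $k\to\infty$, $k/T\to0$ and $k<n$. Positive constants $c,C$ may depend on the sequence but not on $k$, and all statements are for large $k$. We take $\zeta_T=1$. By Gaussian invariance, we may take $\Sigma$ and $\Omega$ diagonal and delete the zero eigenvalues of $\Sigma$.

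We use Gaussian concentration for Lipschitz functions and two forms of Chevet's inequality [14, Chapters 8 and 11]. If $X$ is a standard Gaussian matrix with $d$ columns and $\|M\|\le1$, then
$$\mathbb E\|M_1XM_2\|\le C(\|M_1\|_F\|M_2\|+\|M_1\|\|M_2\|_F),\qquad \mathbb E\,s_{\min}(MX)\ge\|M\|_F-C\sqrt d,\tag{A.1}$$
where $s_{\min}(N)=\min_{\|u\|=1}\|Nu\|$.

For a deterministic $\lambda>0$, which may depend on $k$, set
$$a_j=(k^\alpha\mu_j)^{-1},\qquad b_l=\lambda k^{\alpha-1}/\omega_l,\qquad A=\operatorname{diag}(a_j),\qquad B=\operatorname{diag}(b_l).$$
The squared singular values of $k^{-1/2}A^{-1/2}XB^{-1/2}$ are $\lambda_j/\lambda$. Assumption 2 gives
$$a_j\ge(j/k)^\alpha/C_0,\qquad a_{\lceil uk\rceil}\to u^\alpha\quad\text{for each }u>0.\tag{A.2}$$
By dominated convergence, locally uniformly in $t>0$,
$$\frac1k\sum_j\frac1{a_j+t}\to\phi(t):=c_\alpha t^{1/\alpha-1},\qquad \frac1k\sum_j\frac1{(a_j+t)^2}\to|\phi'(t)|=\frac{\phi(t)}{\alpha't}.\tag{A.3}$$

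Let $D_1=(I+A)^{-1/2}$ and $D_2=(I+B)^{-1/2}$, with diagonal entries $d_j$ and $d_l'$. Define
$$Z=k^{-1/2}D_1XD_2,\qquad P=\begin{pmatrix}AD_1^2&0\\0&BD_2^2\end{pmatrix},\qquad Q=\begin{pmatrix}0&Z\\Z^*&0\end{pmatrix},\qquad H=P+Q .$$
Let $\sigma_j(y)$ be the $j$-th smallest eigenvalue of $yP+Q$. By Sylvester's law of inertia, for $j\le k+1$ and $y>0$,
$$\sigma_j(y)\ \text{ has the sign of }\ y^2\lambda-\lambda_j.\tag{A.4}$$
Likewise, $H$ has exactly $N(\lambda)=\#\{j:\lambda_j>\lambda\}$ negative eigenvalues.

The function $F(\lambda)=k^{-1}\operatorname{tr}D_2^2$ is decreasing. Call $\lambda$ *admissible* if $F(\lambda)$ stays bounded away from zero and infinity. In that case (A.1) gives $\|Z\|\le C$ with probability at least $1-e^{-ck}$. Let $\lambda_j^*$ be the smallest median of $\lambda_j$.

**Lemma 2.** *Every $\lambda\in[\lambda_{k+1}^*,\lambda_k^*]$ is admissible.*

*Proof.* Suppose $F(\lambda)\le f$, where $f$ is a small constant. At most $2\sqrt f\,k$ indices satisfy $b_l\le f^{-1/2}$. Delete these columns and the first $\lceil k/2\rceil$ rows of $k^{-1/2}A^{-1/2}XB^{-1/2}$. This changes the matrix by rank less than $k$.

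On the remaining indices,
$$\|A^{-1}\|\le C,\qquad \operatorname{tr}A^{-1}\le Ck,\qquad \|B^{-1}\|\le\sqrt f,\qquad \operatorname{tr}B^{-1}\le2fk.$$
By (A.1), the remaining matrix has expected norm at most $Cf^{1/4}$. Hence $P(\lambda_k\ge\lambda)<1/2$, which shows that $F(\lambda_k^*)>f$.

Next suppose $F(\lambda)\ge f'$, where $f'$ is a large constant. Let $X_1$ consist of the first $k+1$ rows of $X$. With probability tending to one,
$$\lambda_{k+1}/\lambda\ge s_{\min}(D_2X_1^*)^2/(ka_{k+1})\ge(\sqrt{f'}-C)^2/2>1 .$$
Hence $F(\lambda_{k+1}^*)<f'$. ∎

The next lemma converts relative changes in $\lambda_j$ into additive changes in the spectrum of $H$.

**Lemma 3.** *Let $\lambda$ be admissible. With probability at least $1-e^{-ck}$, for all $j\le k+1$ and $0<\delta\le1/2$,*
$$\lambda_j\ge(1+\delta)^2\lambda\ \Rightarrow\ \sigma_j(1)\le-c\delta,\qquad \lambda_j\le(1-\delta)^2\lambda\ \Rightarrow\ \sigma_j(1)\ge c\delta .$$
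*Consequently, for each $\varepsilon>0$ and $j\in\{k,k+1\}$, there is $c_\varepsilon>0$ such that*
$$P(|\log(\lambda_j/\lambda_j^*)|>\varepsilon)\le e^{-c_\varepsilon k}.\tag{A.5}$$

*Proof.* We first show that $Q^2+P\ge cI$ with the stated probability. This matrix is block diagonal, so we treat its two blocks in turn.

For the first block, write $u=u'+u''$, where $u'$ is supported on $j\le\eta k$ and $u''$ on the remaining indices. If $\eta$ is a small constant, (A.1) and $\|D_2\|_F^2\ge ck$ give $\|Z^*u'\|\ge c\|u'\|$ for all such $u'$. Also $u^*AD_1^2u\ge c\|u''\|^2$ by (A.2). Since $c\|u'\|\le\|Z^*u\|+C\|u''\|$, the bound follows.

For the second block, split off the coordinates with $b_l\le1$. There are at most $Ck$ of them. For a large constant $C_1$, the first $\lceil C_1k\rceil$ rows of $X$, restricted to these columns, have $s_{\min}\ge\sqrt k$. On these rows $d_j\ge c$, so the same argument applies.

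Now let $w$ be a unit eigenvector of $yP+Q$ with eigenvalue $\sigma$, where $y\in[1/2,2]$. We have $\|Qw\|\le|\sigma|+2\|Pw\|$ and $0\le P\le I$. Thus $c\le2\sigma^2+9w^*Pw$.

The function $\sigma_j(y)$ is nondecreasing and Lipschitz, and almost everywhere its derivative is $w^*Pw$ for a corresponding eigenvector $w$. So there is $c_1>0$ such that $\sigma_j'\ge c_1$ almost everywhere on $\{|\sigma_j|\le c_1\}$. Together with (A.4), this proves both implications.

For (A.5), take $\lambda=\lambda_j^*$, which is admissible by Lemma 2. By (A.4), zero is a median of $\sigma_j(1)$. This variable is a $k^{-1/2}$-Lipschitz function of $X$, so Gaussian concentration and the two implications give (A.5). ∎

Call a bounded sequence of real pairs $(t,s)$ a *stable pair* at $\lambda$ if, for some $\gamma>0$, the following conditions hold:

1. $t\ge\gamma$, and $|b_l-s|\ge\gamma(1+b_l)$ for all $l$;
2. $s=\phi(t)+o(1)$ and $t=k^{-1}\sum_l(s-b_l)^{-1}+o(1)$;
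3. $q_1q_2\le1-\gamma$, where $q_1=k^{-1}\sum_j(a_j+t)^{-2}$ and $q_2=k^{-1}\sum_l(b_l-s)^{-2}$.

We also write $v_j=(1+a_j)/(a_j+t)$ and $v_l'=(1+b_l)/(b_l-s)$. The next two lemmas show that stable pairs correspond to gaps.

**Lemma 4.** *If $\lambda$ is admissible and has a stable pair, then $N(\lambda)=\#\{l:b_l<s\}$ with probability tending to one.*

*Proof.* **Step 1: Reduction of the dimension.** Keep the indices $j\le k^2$ and those $l$ with $b_l\le k^2$. At most $Ck^3$ indices are kept.

By (A.1) and (A.2), the discarded rows of $Z$ have norm $o_P(1)$. Hence the discarded diagonal block of $H$ is $I+o_P(1)$, and $N(\lambda)$ is the number of negative eigenvalues of its Schur complement.

Let $Z_0$ consist of the kept rows and discarded columns of $Z$, and put $\beta=k^{-1}\sum_{b_l>k^2}(1+b_l)^{-1}$. Then, on the kept rows,
$$\mathbb E\|Z_0Z_0^*-\beta D_1^2\|_F^2\le2k^{-2}(\operatorname{tr}D_1^2)^2\sum_{b_l>k^2}(1+b_l)^{-2}\le C/k .$$
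In the rest of this proof, all matrices are restricted to the kept indices. The Schur complement equals $P-\operatorname{diag}(\beta D_1^2,0)+Q+o_P(1)$.

Put $V=\operatorname{diag}(v_j;v_l')$. Both $V$ and $V^{-1}$ are bounded. Let $\mathcal S(M)=\mathbb E[QMQ]$. For diagonal $M=\operatorname{diag}(M_1,M_2)$,
$$\mathcal S(M)=k^{-1}\operatorname{diag}\big(D_1^2\operatorname{tr}(D_2^2M_2),\ D_2^2\operatorname{tr}(D_1^2M_1)\big).$$
By condition 2 and (A.3), the Schur complement is $H(1)+o_P(1)$, where
$$H(u)=V^{-1}+u^2\mathcal S(V)+uQ,\qquad0\le u\le1 .$$

**Step 2: The free model.** We use Theorem 1.2 of [3], in the following form. Let $W=W_0+\sum_ix_iW_i$ be a self-adjoint $d\times d$ matrix, with independent standard normal $x_i$. Let $W_{\rm free}=W_0\otimes1+\sum_iW_i\otimes s_i$, with free standard semicircular $s_i$. Put $\varsigma^2=\|\sum_{i\ge1}W_i^2\|$, and let $\nu^2$ be the norm of the covariance matrix of the entries of $W$. Then, with probability at least $1-e^{-y^2}$, every eigenvalue of $W$ lies within
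$$C\{(\nu\varsigma)^{1/2}(\log d)^{3/4}+\nu y\}$$
of the spectrum of $W_{\rm free}$. For $H(u)$ we have $\varsigma\le C$, $\nu^2\le2/k$ and $d\le Ck^3$. This distance is therefore $o(1)$ when $y=\log k$.

To locate the free spectrum, we use a Fock space factorization of the kind used by Lehner [9]. Write $Q=\sum_ix_iE_i$. Realize $s_i=\ell_i+\ell_i^*$ by creation operators, so that $\ell_i^*\ell_{i'}=\delta_{ii'}$. With $\mathcal C=\sum_iE_i\otimes\ell_i$, we have $\mathcal C^*M\mathcal C=\mathcal S(M)\otimes1$. Hence
$$H(u)_{\rm free}=(1+uV\mathcal C)^*\,V^{-1}\,(1+uV\mathcal C).$$
Also $\|(V\mathcal C)^i\|^2=\|\mathcal T^i(I)\|$, where $\mathcal T(M)=\mathcal S(VMV)$ is a positive map. It satisfies $\mathcal T(I)\le C\operatorname{diag}(D_1^2,D_2^2)$ and, for $y_1,y_2\ge0$,
$$\mathcal T\big(\operatorname{diag}(y_1D_1^2,y_2D_2^2)\big)\le\operatorname{diag}(q_2y_2D_1^2,\ q_1y_1D_2^2).$$
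Since $q_1,q_2\le C$, condition 3 gives $\|\mathcal T^i(I)\|\le C(1-\gamma)^{i/2}$. A Neumann series then yields $\|H(u)_{\rm free}^{-1}\|\le C$, uniformly in $u$.

**Step 3: Counting.** For each fixed $u$, Step 2 gives $\|H(u)^{-1}\|\le2C$ with probability tending to one. Since $\|Q\|$ is bounded with probability tending to one, a fixed finite grid extends the bound, with a larger constant, to all $u\in[0,1]$. Thus $H(1)+o_P(1)$ has the inertia of $H(0)=V^{-1}$. The negative entries of $V$ are exactly those with $b_l<s$. ∎

**Lemma 5.** *If $\lambda$ is admissible and $P(\|H^{-1}\|\le C_1)\to1$ for some constant $C_1$, then $\lambda$ has a stable pair.*

*Proof.* We use Gaussian integration by parts, as in [7]. Choose $\delta\to0$ so slowly that $k^{-1}=o(\delta^4)$ and $P(\|H^{-1}\|>C_1)=o(\delta^2)$. Let $R=(H-i\delta)^{-1}$. Write $R_j$ and $R_l'$ for the expectations of the diagonal entries in its two blocks. Uniformly in $j$,
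$$|R_j|\le C,\qquad 0\le\operatorname{Im}R_j\le C\delta,\tag{A.6}$$
and the same holds for $R_l'$. Define real numbers $s,t,y_1,y_2$ by
$$s+iy_1=k^{-1}\sum_jd_j^2R_j,\qquad -t+iy_2=k^{-1}\sum_ld_l'^2R_l' .$$
Then $s$ and $t$ are bounded, and $0\le y_1,y_2\le C\delta$.

Take the expectation of the $(j,j)$ entry of $(H-i\delta)R=I$ and integrate by parts. With $l$ running over the second block, this gives
$$1=(a_jd_j^2-i\delta)R_j-\frac{d_j^2}{k}\,\mathbb E\sum_ld_l'^2\,(R_{jj}R_{ll}+R_{lj}^2).$$
The terms $R_{lj}^2$ contribute at most $\delta^{-2}/k$. The variable $k^{-1}\sum_ld_l'^2R_{ll}$ is a $C\delta^{-2}k^{-1}$-Lipschitz function of $X$, since $\|D_2^2\|_F\le C\sqrt k$. By the Poincaré inequality, replacing it by its mean costs $O(\delta^{-3}/k)=o(\delta)$. The second block is treated in the same way. Thus, uniformly in $j$ and $l$,
$$\begin{aligned}\{d_j^2(a_j+t)-i(d_j^2y_2+\delta)\}R_j&=1+o(\delta),\\ \{d_l'^2(b_l-s)-i(d_l'^2y_1+\delta)\}R_l'&=1+o(\delta).\end{aligned}\tag{A.7}$$

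By (A.6) and (A.7), $|a_j+t|\ge c(1+a_j)$ and $|b_l-s|\ge c(1+b_l)$. By (A.2), the $a_j$ become dense in $[0,\infty)$, so the first inequality forces $t\ge c'>0$. This is condition 1.

Next, (A.7) gives $R_j=v_j+O(\delta)$ and $R_l'=v_l'+O(\delta)$. With (A.3), this is condition 2.

Finally, imaginary parts in (A.7) give $\operatorname{Im}R_j=v_j^2(d_j^2y_2+\delta)+o(\delta)$, and similarly for $R_l'$. The numbers $|v_j|$ and $|v_l'|$ are bounded away from zero. Summing with weights $d_j^2/k$ and $d_l'^2/k$, we obtain
$$y_1\ge q_1y_2+c\delta,\qquad y_2\ge q_2y_1+c\delta .$$
Hence $(1-q_1q_2)y_1\ge c\delta$. Since $y_1\le C\delta$, condition 3 follows. ∎

**From stable pairs to $I_k$.** For $s>0$, put $x=\lambda k^{\alpha-1}/s$. Then $b_l<s$ if and only if $\omega_l>x$, and
$$k^{-1}\sum_l(s-b_l)^{-1}=\frac{m(x)}{ks},\qquad q_2=\frac{p_2(x)}{ks^2}.$$
Suppose that $t$ is bounded away from zero and infinity and that condition 2 holds. Then $m(x)/k=c_\alpha t^{1/\alpha}+o(1)$. By (A.3), provided that $q_2$ is bounded,
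$$\lambda=L(x)(1+o(1)),\qquad q_1q_2=1-\frac{h(x)}{\alpha m(x)}+o(1).\tag{A.8}$$

We now compare $\Delta=\log(\lambda_k^*/\lambda_{k+1}^*)$ with $\log G_k$. Fix $\varepsilon>0$.

*Claim A. Along a subsequence with $\log G_k\ge2\varepsilon$, eventually $\lambda_k^*\ge e^{-\varepsilon}L(x^+)$ and $\lambda_{k+1}^*\le e^{\varepsilon}L(x^-)$.*

Consider the subinterval of $I_k$ on which $\log L(x^+)-\log L(x)\in[\varepsilon/2,\varepsilon]$. It contains a point $x$ with
$$h(x)/m(x)\ge\min\{1/2,\ \varepsilon/(4\log M)\}.$$
Otherwise Lemma 1(c) would bound its logarithmic length by $2\log M$, and $\log L$ could not rise by $\varepsilon/2$ on it. Since $h/m<1$, this point is at logarithmic distance at least $\varepsilon/2$ from both $x^-$ and $x^+$.

Take $\lambda=L(x)$, $t=\{m(x)/(kc_\alpha)\}^\alpha$ and $s=\phi(t)$. Then $x=\lambda k^{\alpha-1}/s$, and condition 2 holds exactly. By Lemma 1(b), $t$ and $s$ are bounded away from zero and infinity, and
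$$(1+s)^{-1}\le F(\lambda)\le Ck^{-1}\sum_l|\xi_l|\le C.$$
So $\lambda$ is admissible. Condition 1 follows from the distance to $x^\pm$, and condition 3 from (A.8). Lemma 4 gives $\lambda_k>L(x)$ with probability tending to one, which proves the first inequality. For the second, choose $x$ in the same way with $\log L(x)-\log L(x^-)\in[\varepsilon/2,\varepsilon]$.

*Claim B. Along a subsequence with $\Delta\ge2\varepsilon$, eventually $I_k\neq\emptyset$, and*
$$e^{-\varepsilon}\lambda_k^*\le L(x^+)(1+o(1)),\qquad e^{\varepsilon}\lambda_{k+1}^*\ge L(x^-)(1-o(1)).$$

Let $\lambda$ be either $e^{-\varepsilon}\lambda_k^*$ or $e^{\varepsilon}\lambda_{k+1}^*$. It is admissible by Lemma 2. By (A.5), with probability tending to one, $\lambda_k\ge e^{\varepsilon/2}\lambda$ and $\lambda_{k+1}\le e^{-\varepsilon/2}\lambda$. Lemma 3 then gives $\sigma_k(1)\le-c$ and $\sigma_{k+1}(1)\ge c$.

Lemma 5 therefore supplies a stable pair, and Lemma 4 shows that exactly $k$ indices satisfy $b_l<s$. Thus $x\in(\omega_{k+1},\omega_k)$. By (A.8) and condition 3, $x\in I_k$ and $\lambda=L(x)(1+o(1))$. The claim follows because $L$ increases on $I_k$.

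Since $\varepsilon$ is arbitrary, the two claims give $\Delta-\log G_k\to0$. When $G_k$ stays away from one, they also give $\lambda_k^*/L(x^+)\to1$ and $\lambda_{k+1}^*/L(x^-)\to1$.

It remains to make this uniform in $k$. Fix an error tolerance, and let $\mathcal E_k$ be the event that a conclusion of the theorem fails at index $k$ by more than that tolerance. By (A.5), $k^2P(\mathcal E_k)\to0$ along every sequence of the kind considered. Choosing the worst $k$ for each $T$, we obtain $\max_kk^2P(\mathcal E_k)\to0$ over the range in (4.1). A union bound completes the proof. ∎

### Proof of Theorem 2

Put $\tau=\sum_{l>k}\omega_l$ and $\kappa=\rho_k/(1-\rho_k)$.

(a) The first bound follows from $h/m<1$ on $I_k$. For the second, let $x\in(\omega_{k+1},\omega_k)$. For $l\le k$, put $z=x/(\omega_l-x)$. Then
$$\frac{x(\omega_l-\alpha x)}{(\omega_l-x)^2}=z\{1-(\alpha-1)z\}\le\frac1{4(\alpha-1)} .$$
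For $l>k$, the left-hand side is less than $-\alpha$. Multiplying by $\omega_l$ and summing gives
$$xh(x)<\tau\Big\{\frac{\kappa}{4(\alpha-1)}-\alpha\Big\}.$$
So $I_k$ is empty if $\kappa\le4\alpha(\alpha-1)$. This condition is equivalent to $\rho_k\le1-(2\alpha-1)^{-2}$.

(b) Rescale so that $\omega_1+\dots+\omega_k=k$. Then $\tau=k/\kappa$ and $\omega_k\le1$. Define
$$m_0(x)=k\Big\{\frac1{1-x}-\frac1{\kappa x}\Big\},\qquad 0<x<1.$$
On $(\omega_{k+1},\omega_k)$ we have $m=m_0+h_1-h_2$, where
$$h_1=x\Big\{\sum_{l\le k}\frac1{\omega_l-x}-\frac k{1-x}\Big\},\qquad h_2=\sum_{l>k}\frac{\omega_l^2}{x(x-\omega_l)} .$$
By Jensen's inequality, the expression in braces in $h_1$ and its derivative are nonnegative. Hence $xh_1'\ge h_1\ge0$. Also, $h_2$ is positive and decreasing.

For $x\in I_k$, put $e=xm'/m$, which lies in $(0,1)$ because $\alpha=2$. Then
$$0<xm_0'\le em-h_1\le e(m-h_1)\le em_0 .$$
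Thus $I_k\subseteq I^0:=\{x:xm_0'<m_0\}$, and $h/m\le1-xm_0'/m_0$ on $I_k$. It follows that $\log G_k$ is at most the increase of $\log(x/m_0)$ over $I^0$.

With $z=x/(1-x)$, the set $I^0$ is given by $z(1-z)>2/\kappa$. It is empty if $\kappa\le8$. Otherwise its endpoints are $z_\pm=(1\pm u)/2$, where $u^2=1-8/\kappa=9-8/\rho_k$. At these endpoints,
$$m_0/x=k(1+z_\pm)^3/(2z_\pm).$$
The ratio of the value at $z_-$ to the value at $z_+$ is $g(\rho_k)$.

(c) Assumption 3 implies $\theta\to\infty$. By Weyl's inequality, $\omega_l=\theta+O(1)$ for $l\le r$, and $\omega_l\in[c,C]$ for $l>r$. In particular, $\rho_r\to\rho$.

Now put $\kappa=\rho/(1-\rho)$ and $z=y/(1-y)$. Locally uniformly in $y\in(0,1)$,
$$\frac{m(\theta y)}r\to\frac1{1-y}-\frac1{\kappa y},\qquad \frac{h(\theta y)}r\to\frac1y\Big\{z(1-(\alpha-1)z)-\frac\alpha\kappa\Big\}.$$
If $\kappa>4\alpha(\alpha-1)$, the second limit is positive on an interval. Fatou's lemma applied to (3.2) gives $\liminf G_r>1$. For $\alpha=2$ it gives $\liminf G_r\ge g(\rho)$, and (b) supplies the matching upper bound. ∎

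### Proof of Proposition 1

Take $\zeta_T=1$, with $\Sigma$ and $\Omega$ diagonal. For fixed $J$, let $X_J$ consist of the first $J$ rows of $X$. Then $X_J\Omega X_J^*/\operatorname{tr}\Omega\to I_J$ in probability, because $\operatorname{tr}\Omega^2/(\operatorname{tr}\Omega)^2\le1/r^*(\Omega)$. The remaining rows of $Y$ have expected squared Frobenius norm at most $CJ^{1-\alpha}\operatorname{tr}\Omega$.

Weyl's inequality, followed by $J\to\infty$, gives $\lambda_j/\operatorname{tr}\Omega-\mu_j\to0$ in probability for each fixed $j$. Also $\liminf\mu_j>0$, by Assumption 2 and monotonicity.

We can therefore choose $k_T\to\infty$ so slowly that $k_T=o(r^*(\Omega))$ and
$$\lambda_k/\lambda_{k+1}=(\mu_k/\mu_{k+1})(1+o_P(1))\quad\text{uniformly in }k\le k_T.$$
For these $k$, $\rho_k\le k/r^*(\Omega)\to0$, so $G_k=1$ by Theorem 2(a). For $k_T\le k\le K_T$, we have $\mu_k/\mu_{k+1}\to1$ uniformly, and Theorem 1 applies. ∎

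### Proof of Theorem 3

The Beveridge–Nelson decomposition (see [10]) gives
$$y_t=y_0+\psi\sum_{s=1}^tz_s-\tilde z_t+\tilde z_0,\qquad \tilde z_t=\sum_{i\ge0}\Big(\sum_{i'>i}\psi_{i'}\Big)z_{t-i}.$$
Demeaning removes $y_0+\tilde z_0$. The filter defining $\tilde z_t$ has norm at most $\sum_ii|\psi_i|$.

The nonzero singular values of the demeaned partial-sum matrix are $\{2\sin(j\pi/2T)\}^{-1}$, $1\le j<T$ [15, Lemma 3]. By Weyl's inequality, uniformly in $j<T$,
$$\sqrt{\mu_j}=\frac{|\psi|}{2\sin(j\pi/2T)}+O(1),\tag{A.9}$$
and $\mu_T=0$. This verifies Assumption 2. The other assertions follow from Theorems 1 and 2. ∎

### Proof of Proposition 2

By (A.9), $\mu_k/\mu_{k+1}=(1+1/k)^2(1+o(1))$ uniformly in $k\le K$. In every part of the proposition, $r^*(\Omega)\to\infty$; under Assumption 3 it is asymptotic to $r/\rho$.

The proof of Proposition 1 shows that $\sum_j\lambda_j=O_P(\lambda_1)$, so $\lambda_0/\lambda_1\to0$ in probability. By (4.3), the first ratio tends to $4$. Every later ratio equals $\max\{(1+1/k)^2,G_k\}(1+o_P(1))$, uniformly in $k\le K$.

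For (a), Theorem 2(b) gives $G_k\le g(\rho_K)$ for all $k\le K$, and $\limsup g(\rho_K)<4$. Since $(1+1/k)^2\le9/4$ for $k\ge2$, the first ratio is eventually the largest.

Under Assumption 3, $G_k\le\omega_k/\omega_{k+1}\to1$ uniformly in $k<r$. Let $r<k\le K$ and $x\in(\omega_{k+1},\omega_k)$. Each of the first $k$ terms of $h$ is at most one, and $x\le C$. Therefore
$$h(x)\le k-2\sum_{l>k}\omega_l/x\le k-c(n-k)<0,$$
so $G_k=1$. Finally, $G_r\to g(\rho)$ by Theorem 2(c). Comparing $g(\rho)$ with $4$ proves (b).

The adjusted ratio at $k$ is $\max\{1,\ k^2G_k/(k+1)^2\}(1+o_P(1))$. It tends to $g(\rho)$ at $k=r$, and to one uniformly elsewhere. This proves (c). ∎

## References

[1] AHN, S. C. and HORENSTEIN, A. R. (2013). Eigenvalue ratio test for the number of factors. *Econometrica* **81**, 1203–1227.

[2] BAI, Z. D. and SILVERSTEIN, J. W. (1999). Exact separation of eigenvalues of large dimensional sample covariance matrices. *Ann. Probab.* **27**, 1536–1555.

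[3] BANDEIRA, A. S., BOEDIHARDJO, M. T. and VAN HANDEL, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.* **234**, 419–487.

[4] CAI, T. T., HAN, X. and PAN, G. M. (2020). Limiting laws for divergent spiked eigenvalues and largest nonspiked eigenvalue of sample covariance matrices. *Ann. Statist.* **48**, 1255–1280.

[5] COUILLET, R. and HACHEM, W. (2014). Analysis of the limiting spectral measure of large random matrices of the separable covariance type. *Random Matrices Theory Appl.* **3**, 1450016.

[6] DING, X. and YANG, F. (2021). Spiked separable covariance matrices and principal components. *Ann. Statist.* **49**, 1113–1138.

[7] HAAGERUP, U. and THORBJØRNSEN, S. (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Ann. of Math.* **162**, 711–775.

[8] HE, Y. and ZHANG, B. (2023). Detecting spurious factor models. Working paper.

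[9] LEHNER, F. (1999). Computing norms of free operators with matrix coefficients. *Amer. J. Math.* **121**, 453–486.

[10] PHILLIPS, P. C. B. and SOLO, V. (1992). Asymptotics for linear processes. *Ann. Statist.* **20**, 971–1001.

[11] ONATSKI, A. and WANG, C. (2021). Spurious factor analysis. *Econometrica* **89**, 591–614.

[12] PAUL, D. and SILVERSTEIN, J. W. (2009). No eigenvalues outside the support of the limiting empirical spectral distribution of a separable covariance matrix. *J. Multivariate Anal.* **100**, 37–57.

[13] SILVERSTEIN, J. W. and CHOI, S. I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* **54**, 295–309.

[14] VERSHYNIN, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

[15] ZHANG, B., GAO, J., PAN, G. M. and YANG, Y. (2019). Spiked eigenvalues of high-dimensional separable sample covariance matrices. Working Paper 31/19, Monash University.

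[16] ZHANG, B., GAO, J., PAN, G. M. and YANG, Y. (2025). Identifying the structure of high-dimensional time series via eigen-analysis. *J. Amer. Statist. Assoc.*

[17] ZHANG, B., PAN, G. M. and GAO, J. (2018). CLT for largest eigenvalues and unit root testing for high-dimensional nonstationary time series. *Ann. Statist.* **46**, 2186–2215.
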